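# Hard Assignment in High-Dimensional Multi-Reference Alignment: Exact Fourier Phases at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard assignment, the zero-variance limit of Gaussian mixture likelihood fitting, in multi-reference alignment. A signal $x$ of length $d$ is observed through random shifts and Gaussian noise of variance $\sigma^2$, and is estimated by the template that best fits the aligned observations. This estimator is known to be inconsistent, with an error that grows like $\sigma$. We determine what the error consists of. Let $d$ be large and let $x$ lie in an explicit broadband class, which contains a Gaussian random signal with probability tending to one. Then every population minimizer has *exactly* the Fourier phases of $x$, up to a shift, at *every* signal-to-noise ratio (SNR). Correcting the power spectrum therefore makes hard assignment consistent at all noise levels. We also find three regimes for the magnitudes. Above $\mathrm{SNR}=2\log d$, the target is asymptotically $x$. Below this level it is asymptotically the multiple $\sqrt{2\log d/\mathrm{SNR}}\;x$, even where almost every observation is misaligned. At a second threshold, of order $(\log\log d)^2/\log d$, it changes into a whitened copy of $x$. The proof combines the Gaussian multi-bubble theorem, log-concavity of Voronoi facets, and a majorant inequality.

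## 1 Introduction

### 1.1 Problem description

Hard assignment fits a Gaussian mixture by giving each observation to its nearest center. Serov, Balanov and Bendory [1] view it as the endpoint $\tau\to0$ of a family of likelihoods with a misspecified variance $\tau^2$. They prove that at low SNR its population target is at squared distance of order at least $\sigma^2$ from the truth, and that the labels can hardly be guessed.

Their motivation is cryo-electron microscopy, where the components are transformed copies of one object and hard assignment is the familiar align-and-average procedure. There, a lower bound on the distance does not say what has been lost. An image with the wrong contrast and an image of the wrong object can be equally far from the truth. We therefore ask:

> *When the observations are too noisy to be aligned, which features of the signal does hard assignment get wrong?*

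We answer this question for multi-reference alignment (MRA). The observations are $Y=T_Lx+\sigma Z$, where $T_L$ is a uniformly random shift and $Z$ is standard Gaussian. This is the equal-weight mixture of [1] with $d$ components, whose means are tied to be shifts of one template. The population hard-assignment target is any minimizer $\theta^\star$ of

$$\mathcal H(\theta)=\mathbb E\min_s\|Y-T_s\theta\|^2. \tag{1.1}$$

### 1.2 The hard-assignment phase diagram

Write $\mathrm{SNR}=\|x\|^2/\sigma^2$ and $s_d=(\log\log d)^2/\log d$. Precise versions of the following statement appear in Section 3.

**Theorem 1.1 (Informal).** *Let $x$ be broadband and let $d$ be large.*

1. *At every SNR, the Fourier phases of $\theta^\star$ equal those of a shift of $x$. There is no error term.*
2. *Up to a shift and a vanishing relative error, $\theta^\star$ is given by Table 1.*

| Regime | Range | Population target |
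|---|---|---|
| Recovery | $\mathrm{SNR}\ge2\log d$ | $x$ |
| Dilation | $50s_d\le \mathrm{SNR}\le2\log d$ | $\sqrt{2\log d/\mathrm{SNR}}\;x$ |
| Whitening | $\mathrm{SNR}\le s_d/8$ | phases of $x$, flat spectrum, norm $\sigma\sqrt{2\log d}$ |

**Table 1.** The hard-assignment target in high-dimensional MRA.

For example, take $\mathrm{SNR}=1$. Even an observer who knows $x$ finds the correct shift with probability only $d^{-1+o(1)}$, and the relative squared error of hard assignment is about $2\log d$. Yet the correlation between $x$ and a shift of $\theta^\star$ tends to one. The large error is a scale factor.

The reason is that noise turns the maximum over shifts into a soft maximum at inverse temperature about $m=\sqrt{2\log d}$. At low SNR, the phase-dependent part of the objective behaves like $\sum_s\exp(m\langle x,T_su\rangle/\sigma)$, where $u=\theta/\|\theta\|$. This sum is largest at the true phases.

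The difficulty is one of precision. The effect is smaller than the objective by a factor of about $d$. It must be controlled for an unknown optimal template, whose correlations with the noise at different shifts are dependent. For exact phases, every approximation error must also vanish quadratically with the phase error.

### 1.3 Related work

A minimizer of (1.1) is a Fréchet mean in a quotient space. Devilliers and coauthors proved that it is inconsistent [2] and that its bias is asymptotically linear in $\sigma$ [3]. Like [1], these works measure the size of the bias. Small-noise asymptotics of the optimal value appear in [4]. In microscopy, misalignment has long been modeled by an envelope on the Fourier magnitudes [5].

The closest structural results are due to Balanov, Huleihel and Bendory. In [6] they show that aligning *pure noise* to a *fixed* template reproduces the phases of that template. In high dimension it reproduces the template itself, rescaled to norm $\sigma\sqrt{2\log d}$. In [7] they study the dynamics of expectation-maximization at low SNR. Here a signal is present and the template is optimized globally, and the phases that result are those of the signal.

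Likelihood and moment methods for MRA are studied in [8, 9], and in high dimension in [10, 11]. The scale $2\log d$ and the Gaussian signal model come from [10]. Misspecification of the shift distribution is treated in [12].

Mulgund's proof of the weak simplex conjecture [13] implies that a flat spectrum is optimal for pure noise. We need a quantitative version, which we derive from the theorem of Milman and Neeman [14]. We also use the Hardy–Littlewood majorant principle [15] and the self-correction argument for linearity testing [16], with its Fourier-analytic proof [17].

## 2 Preliminaries and theoretical framework

**Notation.** Let $\Gamma$ be an abelian group of order $d$, for example $\mathbb Z_d$ for signals or $\mathbb Z_p\times\mathbb Z_q$ for images. Its characters are $\chi_k$, indexed by the dual group. For $z\in\mathbb R^\Gamma$, set $(T_sz)_t=z_{t-s}$ and $\hat z(k)=d^{-1/2}\sum_tz_t\overline{\chi_k(t)}$. The norms $\|\cdot\|_p$ use counting measure, and $\|\cdot\|=\|\cdot\|_2$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

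### 2.1 The model

The average entry of a signal plays no role in alignment, so we work in $V=\{z\in\mathbb R^\Gamma:\sum_tz_t=0\}$.

**Model 2.1.** Fix $x\in V$ and $\sigma>0$. The observations $y_1,\dots,y_n$ are independent copies of $Y=T_Lx+\sigma Z$, where $L$ is uniform on $\Gamma$ and $Z$ is an independent standard Gaussian vector in $V$. We write $\theta^\star$ for any minimizer of (1.1) over $V$, and $\theta_n$ for any minimizer of its empirical version.

The quantity $\mathrm{SNR}=\|x\|^2/\sigma^2$ agrees with the definition in [1].

### 2.2 Broadband signals

Let $\varrho_s=\langle x,T_sx\rangle/\|x\|^2$ be the autocorrelation of $x$.

**Definition 2.2.** Fix $B\ge1$. A signal $x\in V$ is *$B$-broadband* if $\hat x(k)\ne0$ for all $k\neq0$ and

$$\max_{s\ne0}|\varrho_s|\le\frac B{\log d},\qquad \|\varrho\|_2^2\le B,\qquad \|\hat x\|_\infty^2\le\frac{B\log d}{d}\|x\|^2,\qquad \|\hat x\|_1\ge\frac78\sqrt d\,\|x\|.$$

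These conditions do not involve the scale or the phases of $x$. The next proposition, proved in Appendix D, shows that they hold for most signals.

**Proposition 2.3.** *If $\Gamma$ is $\mathbb Z_d$ or $\mathbb Z_p\times\mathbb Z_q$, a standard Gaussian vector in $V$ is $3$-broadband with probability tending to one as $d\to\infty$.*

We use two unit vectors. The *matched template* is $v_{\rm m}=x/\|x\|$. The *whitened template* $v_{\rm w}$ has Fourier coefficients $(d-1)^{-1/2}\hat x(k)/|\hat x(k)|$ for $k\ne0$.

## 3 Hard-assignment estimation across SNR

### 3.1 Fourier phases

Our main result is proved in Appendix C.

**Theorem 3.1 (Exact phases at every SNR).** *For every $B$ there is $d_0(B)$ with the following property. Let $d\ge d_0(B)$, let $x$ be $B$-broadband, and let $\sigma>0$ be arbitrary. Then every minimizer $\theta^\star$ of (1.1) has a shift $\theta=T_s\theta^\star$ such that*

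$$\hat\theta(k)/\hat x(k)\in(0,\infty)\qquad\text{for all }k\ne0.$$

The threshold $d_0$ does not depend on $\sigma$. For one fixed signal, the bias is thus an invertible zero-phase filter along the entire noise axis.

### 3.2 Fourier magnitudes

The next theorem describes this filter. It is proved in Appendix B, with Theorem 3.1 supplying the phases in part 3.

**Theorem 3.2 (Recovery, dilation and whitening).** *Fix $B$. As $d\to\infty$, the following hold uniformly over $\Gamma$, $\sigma$, $B$-broadband signals, and minimizers $\theta^\star$. Put $u^\star=\theta^\star/\|\theta^\star\|$.*

1. $\|\theta^\star\|=(1+o(1))\max\{\|x\|,\sigma\sqrt{2\log d}\}$.
2. *If $\mathrm{SNR}\ge50s_d$, then $\min_s\|T_su^\star-v_{\rm m}\|=o(1)$.*
3. *If $\mathrm{SNR}\le s_d/8$, then $\min_s\|T_su^\star-v_{\rm w}\|=o(1)$.*

For a Gaussian signal as in Proposition 2.3, $\langle v_{\rm w},v_{\rm m}\rangle\to\sqrt\pi/2$. Hence the two limits differ, and the transition occurs at order exactly $s_d$. Below it, the correlation with the truth tends to $\sqrt\pi/2\approx0.886$, however small the SNR is.

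For comparison, Lemma A.2 with $u=v_{\rm m}$ bounds the success probability of the Bayes classifier by $d^{-1}\exp\sqrt{2\,\mathrm{SNR}\log d}$. This is $d^{-1+o(1)}$ whenever $\mathrm{SNR}=o(\log d)$.

### 3.3 Finite-sample consequences

Define $\tilde x_n$ by keeping the phases of $\theta_n$ and estimating the magnitudes from the power spectrum:

$$\widehat{\tilde x_n}(k)=\Big(\frac1n\sum_{i=1}^n|\hat y_i(k)|^2-\sigma^2\Big)_+^{1/2}\frac{\hat\theta_n(k)}{|\hat\theta_n(k)|},\qquad k\ne0,$$

with $0/0=0$. The following corollary is proved in Appendix D.

**Corollary 3.3.** *Let $x$ be $B$-broadband.*

1. *For each $d\ge d_0(B)$ and each $\sigma>0$, $\min_s\|T_s\tilde x_n-x\|\to0$ almost surely as $n\to\infty$.*
2. *If $d\to\infty$, $n\ge d^3$ and $\mathrm{SNR}\ge50s_d$, then $\min_s\big\|T_s\theta_n/\|\theta_n\|-v_{\rm m}\big\|\to0$ in probability.*

The second part uses no correction and no knowledge of $\sigma$.

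## 4 Discussion and outlook

Both low-SNR phenomena identified in [1] occur in MRA: the labels are unrecoverable, and the relative squared error grows like $\mathrm{SNR}^{-1}$. For broadband signals in high dimension, neither destroys the signal. The error lies entirely in the Fourier magnitudes, which can be estimated without any alignment.

The results have three limitations. They concern global minimizers, so they do not exclude the initialization effects of [6, 7]. The threshold $d_0$ is not explicit, and the proof makes it very large. The sample size $d^3$ is not optimized.

**Future work.** It is natural to expect the same picture for every fixed under-smoothing ratio $\tau/\sigma<1$. Our proof would need, in particular, a positive-temperature version of Lemma B.1. We also do not know whether the whitening transition has a sharp constant. Three-dimensional rotations will require a further idea, since the reflection used in Appendix C relies on commutativity.

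# Appendix

## A Preliminaries

### A.1 Conventions and cross-correlations

By scaling, take $\sigma=1$, and put

$$m=\sqrt{2\log d},\qquad A=\|x\|,\qquad \lambda=mA.$$

Constants $C,c>0$ depend only on $B$ and may change from line to line. We argue along an arbitrary sequence of instances with $d\to\infty$ and pass to subsequences freely. This yields the stated uniformity.

For $y,b\in V$, let

$$(y\star b)_s=\langle y,T_sb\rangle=\sum_k\hat y(k)\overline{\hat b(k)}\chi_k(s).$$

These entries sum to zero. For a unit vector $u\in V$, write $u_s=T_su$, $X_s=\langle Z,u_s\rangle$ and $r=u\star u$. We measure its distance from a flat spectrum by

$$\kappa^2=\sum_{s\ne0}\Big(r_s+\frac1{d-1}\Big)^2=d\sum_{k\ne0}\Big(|\hat u(k)|^2-\frac1{d-1}\Big)^2.$$

For a drift $h\in\mathbb R^\Gamma$, let $M(h)=\max_s(X_s+h_s)$ and $\Psi(h)=\Psi_u(h)=\mathbb EM(h)$. The function $\Psi_u$ depends on $u$ only through $|\hat u|$. Set $J(u)=\Psi_u(x\star u)$. For $t\ge0$ we have $\mathcal H(tu)=\mathbb E\|Y\|^2+t^2-2tJ(u)$. Thus the minimizers of $\mathcal H$ are the vectors $J(u)u$, where $u$ maximizes $J$.

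A maximizer has distinct shifts. Otherwise, let $H\neq\{0\}$ be its stabilizer and choose $v\ne0$ with $\sum_{s\in H}T_sv=0$. Replacing $u$ by $u+\epsilon v$ breaks the ties within each coset of $H$, and raises the expected maximum by at least a positive multiple of $\epsilon$. The norm changes only by $O(\epsilon^2)$, which is a contradiction. From now on all templates have distinct shifts.

Let $\mathcal P=\{y\in V:|\hat y|\le|\hat x|\}$.

**Lemma A.1.** *For $y\in\mathcal P$, $b\in V$, $g=y\star b$ and $i\ne j$,*

$$\|g\|_\infty\le A\|b\|,\quad \|g\|_4\le CA\|b\|,\quad \|g\|_2\le C\lambda\|b\|,\quad g_i^2+g_j^2\le(1+o(1))A^2\|b\|^2.$$

*Moreover, $\|y\star u\|_2^2\le A^2(1+o(1)+C\kappa)$.*

*Proof.* We can write $g=x\star b'$ with $\|b'\|\le\|b\|$. For any $p\in\mathbb R^\Gamma$, Cauchy–Schwarz gives

$$\langle g,p\rangle^2\le A^2\|b\|^2\sum_{i,j}p_ip_j\varrho_{i-j}.$$

Vectors $p$ supported on one or two points give the first and fourth bounds. By Young's inequality the double sum is at most $\|\varrho\|_2\|p\|_{4/3}^2$, which gives the second. The remaining bounds follow from $\|g\|_2^2\le d\sum_k|\hat x(k)|^2|\hat b(k)|^2$, using respectively the bound on $\|\hat x\|_\infty$ and the identity $d\sum_k|\hat x(k)|^4=A^4\|\varrho\|_2^2$. ∎

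Let $w(z)=e^z-1-z$. Since $w(z)\le z^2$ for $z\le1$, for every $I\subset\Gamma$,

$$\sum_{s\in I}w(g_s)\le\|g\|_2^2+\|g\|_4^4\exp\big(\max_{s\in I}g_s\big). \tag{A.1}$$

### A.2 Cells and facets

For a drift $h$, *cell* $i$ is the polyhedron of $z\in V$ on which $\langle z,u_i\rangle+h_i$ is maximal. Let $\nu_i(h)$ be its Gaussian measure. Let $\Lambda_{ij}(h)$ be the Gaussian surface area of the facet between cells $i$ and $j$, divided by $\|u_i-u_j\|$.

No three $u_i$ are collinear. Hence the convex function $\Psi$ is $C^2$, with

$$\nabla\Psi=\nu,\qquad \nabla^2\Psi(h)[p,q]=\sum_{i<j}\Lambda_{ij}(h)(p_i-p_j)(q_i-q_j), \tag{A.2}$$

where the sum runs over unordered pairs. The weight $\Lambda_{ij}(h)$ is unchanged when a constant is added to $h$, and it is nonincreasing in $h_s$ for $s\notin\{i,j\}$.

Put $\Lambda^0_{ij}=\Lambda_{ij}(0)$ and $Q(h)=\frac12\nabla^2\Psi(0)[h,h]$. By stationarity, $\nu_i(0)=1/d$ and $\Lambda^0_{ij}$ depends only on $j-i$. In particular $\Psi(h)\ge\Psi(0)$ for $h\in V$.

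If $|r_s|<1$ for $s\neq0$, let $\varphi_s$ be the density of $(X_0,X_s)$. Conditioning on the *level* $t$ of a tie gives

$$\Lambda_{ij}(h)=\int\varphi_{j-i}(t-h_i,t-h_j)\,\mathbb P\big(M(h)\le t\mid X_i+h_i=X_j+h_j=t\big)\,dt. \tag{A.3}$$

Denote the integrand, as a measure, by $\Lambda_{ij}(h;dt)$. For bounded Lipschitz $\psi$, the divergence theorem on cell $i$, in the direction $u_i$, gives

$$\sum_{j\ne i}(1-r_{j-i})\int\psi(t)\,\Lambda_{ij}(h;dt)=\mathbb E\big[X_i\psi(X_i+h_i)-\psi'(X_i+h_i);\ \text{cell }i\big]. \tag{A.4}$$

Taking $\psi=1$ and summing over $i$,

$$\sum_{i\ne j}(1-r_{j-i})\Lambda_{ij}(h)=\Psi(h)-\langle\nu(h),h\rangle. \tag{A.5}$$

Call $u$ *separated* if $|r_s|\le0.9$ for all $s\ne0$. Since $\Psi(0)\le m$, a separated template satisfies

$$\sum_{s\ne0}\Lambda^0_{0s}\le10m/d. \tag{A.6}$$

Let $b_i$ and $b_{ij}$ be the Gaussian barycenters of the cells and facets at $h=0$, omitting facets of area zero. Then $b_i=T_ib_0$, $b_{i,i+s}=T_ib_{0s}$ and $\langle b_0,u\rangle=\Psi(0)$.

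**Lemma A.2.** *The functions $\nu_i$ and $\Lambda_{ij}$ are log-concave in $h$. For $y\in V$,*

$$e^{\langle y,b_i\rangle-\|y\|^2/2}\le d\,\nu_i(y\star u)\le e^{\langle y,b_i\rangle},\qquad e^{\langle y,b_{ij}\rangle-\|y\|^2/2}\le\frac{\Lambda_{ij}(y\star u)}{\Lambda^0_{ij}}\le e^{\langle y,b_{ij}\rangle}.$$

*Also $\|b_0\|\le m$, and $\|b_{0s}\|^2\le2\log(1/\Lambda^0_{0s})$ if $u$ is separated.*

*Proof.* Cells and facets are defined by constraints that are linear in $(z,h)$, so Prékopa's theorem [18] gives log-concavity. The drift $y\star u$ amounts to multiplying the Gaussian density by $e^{\langle z,y\rangle-\|y\|^2/2}$. Jensen's inequality gives the lower bounds. The upper bounds are the tangent inequalities for the concave logarithms at $y=0$. For the last claims, take $y$ equal to the barycenter in the lower bounds, and use $\nu_i\le1$ and $\Lambda_{ij}\le(\sqrt{2\pi}\|u_i-u_j\|)^{-1}\le1$. ∎

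For any drift $h$, put $g=d\,\nabla Q(h)$, which equals $y\star b_0$ when $h=y\star u$. The tangent inequality reads $\nu_s(h)\le e^{g_s}/d$. Thus $\xi=\nu(h)-(1+g)/d$ satisfies

$$\xi_s\le\frac{w(g_s)}d,\qquad\sum_s\xi_s=0,\qquad\|\xi\|_1\le\frac2d\sum_sw(g_s). \tag{A.7}$$

### A.3 Two probability estimates

**Lemma A.3 (Low levels).**

1. *Suppose $\Psi(h)\ge(1-o(1))m$. Suppose also that, for each small fixed $\epsilon>0$, eventually $\mathbb P(M(h)>(1+\epsilon)m)\le e^{-\epsilon m^2/4}$. Then $\mathbb P(M(h)\le t)\le d^{-100}$ for some $t=(1-o(1))m$.*
2. *Suppose $u$ is separated, $\Psi(0)\ge(1-o(1))m$ and $\min_sh_s\ge-o(m)$. Then, for some $t_0=(1-o(1))m$, the levels $t\le t_0$ contribute at most $d^{-49}$ to (A.3).*

*Proof.* By Ehrhard's inequality [19], $\zeta(t)=\Phi^{-1}(\mathbb P(M(h)\le t))$ is concave. Since $\operatorname{Var}M(h)\le1$, eventually $\zeta((1-2\epsilon)m)\le0$. The tail assumption gives $\zeta((1+\epsilon)m)\ge\sqrt\epsilon\,m/2$. Concavity then gives $\zeta((1-2\epsilon-60\sqrt\epsilon)m)\le-10m$. Letting $\epsilon\to0$ slowly proves part 1.

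For part 2, a union bound shows that part 1 applies to the zero drift. Also $M(h)\ge M(0)-o(m)$. Choose $t_0$ with $\mathbb P(M(h)\le t_0+1)\le d^{-100}$. In (A.4), take $\psi$ equal to one below $t_0$, zero above $t_0+1$, and linear in between. By Cauchy–Schwarz, the right side is at most $2d^{-50}$. ∎

**Lemma A.4 (Decoupling).** *Let $u$ be separated and put $\mathcal K=\{j:|r_j|>3B/m^2\}$. Let $s\notin\mathcal K+\mathcal K$ and $m/2\le t\le3m$. Let $Z^\perp$ be the component of $Z$ orthogonal to $u_0$ and $u_s$, and set*

$$Z'=Z^\perp+\frac{t(u_0+u_s)}{1+r_s}.$$

*The events $\{\max_j\langle Z',u_j\rangle\le t\}$ and $\{M(0)\le t\}$ differ on a set of probability at most*

$$Cm\varphi(t)\|r\|_1+C(|\mathcal K|-1)e^{-t^2/250}+d^{-2}.$$

The vector $Z'$ has the law of $Z$ given $X_0=X_s=t$.

*Proof.* Put $X'_j=\langle Z',u_j\rangle$. Outside an event of probability $d^{-2}$, we have $|X_0|,|X_s|\le2m$, and then

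$$|X'_j-X_j|\le\tau_j:=Cm(|r_j|+|r_{j-s}|).$$

If neither $j$ nor $j-s$ is in $\mathcal K$, then $\tau_j\le C/m$. The two constraints at $j$ can then differ only if $|X_j-t|\le\tau_j$, which has probability at most $C\tau_j\varphi(t)$.

For $j\in\{0,s\}$, the constraints differ only if $X_j>t$, which has probability at most $\varphi(t)$.

For each of the remaining $2(|\mathcal K|-1)$ indices, exactly one of $j$ and $j-s$ lies in $\mathcal K$. Hence $\mathbb EX'_j\le0.91t$ and $\operatorname{Var}X'_j\le1$, so $\mathbb P(X_j>t)+\mathbb P(X'_j>t)\le2e^{-t^2/250}$. Summing over $j$ proves the lemma. ∎

## B Fourier magnitudes: proofs

### B.1 The pure-noise objective

Let $\mathfrak a_d$ be the expected maximum of $d$ independent standard normals. A template with a flat spectrum has $\Psi(0)=M_d:=\mathfrak a_d\sqrt{d/(d-1)}$. The standard estimate for $\mathfrak a_d$ gives $M_d\ge m-C(\log m)/m$.

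We use the following case of the Gaussian multi-bubble theorem [14]. Among partitions of $\mathbb R^N$, $N\ge d-1$, into $d$ sets of Gaussian measure $1/d$, the total Gaussian interface area is minimized by the Voronoi cells of a centered regular simplex.

**Lemma B.1.** *Every unit $u\in V$ satisfies $\Psi_u(0)\le M_d-cm\kappa^2/d$.*

*Proof.* For distinct points $p_i$, the quantity $\mathbb E\max_i\langle Z,p_i\rangle$ depends only on their distances. By the divergence theorem, its differential is

$$\sum_{i<j}\mathrm{Area}_{ij}\,\mathrm d\|p_i-p_j\|,$$

where $\mathrm{Area}_{ij}$ is the Gaussian area of the interface between the regions on which $i$ and $j$ attain the maximum. For a regular simplex these areas are equal. By homogeneity, their sum is $P=\mathfrak a_d/\sqrt2$.

Let $\delta_{ij}=\|u_i-u_j\|$, and let $\bar\delta$ be its average over pairs. By Schoenberg's theorem [20], $\sqrt{\delta_{ij}}$ is a Euclidean metric. Since $(\delta_{ij}+t)^2=\delta_{ij}^2+2t\delta_{ij}+t^2$, a direct sum gives points $p_i(t)$ with distances $\delta_{ij}+t$, depending smoothly on $t>0$.

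Let $U(t)$ be their expected maximum. The distances are shift invariant, so each region has measure $1/d$. The multi-bubble theorem gives $U'(t)\ge P$. Expansion at the regular simplex gives $U(t)=P(t+\bar\delta)+o(1)$ as $t\to\infty$ with $d$ fixed. Therefore

$$\Psi_u(0)=U(0)\le P\bar\delta=\frac{\mathfrak a_d}{d-1}\sum_{s\ne0}\sqrt{1-r_s}.$$

The numbers $r_s$, $s\ne0$, have average $-1/(d-1)$. Strong concavity of $\sqrt{1-r}$ on $[-1,1]$ finishes the proof. ∎

**Lemma B.2.** $\Psi_{v_{\rm m}}(0)\ge M_d-Cm^{17}/d$.

*Proof.* Interpolate linearly in $\vartheta\in[0,1]$ between the flat power spectrum and that of $v_{\rm m}$. Let $M^\vartheta$ be the corresponding pure-noise maximum. Along this path, $\mathcal K=\{0\}$, $\|r\|_2\le C$ and $\|r\|_1\le C\sqrt d$. The Gaussian comparison identity [21] states that

$$\frac{\partial}{\partial\vartheta}\mathbb P(M^\vartheta\le t)=\frac d2\sum_{s\ne0}\Big(\varrho_s+\frac1{d-1}\Big)\varphi_s(t,t)\,\mathbb P(M^\vartheta\le t\mid X_0=X_s=t).$$

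Let $t_1=m-5(\log m)/m$ and $t\in[t_1,3m]$, so that $\varphi(t)\le m^5/d$. By Lemma A.4, the product of the last two factors is

$$\varphi(t)^2\big[\mathbb P(M^\vartheta\le t)+O(m^2|r_s|+m^6d^{-1/2})\big].$$

The leading term cancels, because $\sum_{s\ne0}(\varrho_s+\frac1{d-1})=0$. Cauchy–Schwarz bounds the rest of the derivative by $Cm^{16}/d$.

At the flat end, $M^0$ is $\sqrt{d/(d-1)}$ times the maximum of $d$ independent normals minus their average. This gives $\mathbb P(M^0\le t_1)\le d^{-2}$. Hence $\mathbb P(M^1\le t)-\mathbb P(M^0\le t)\le Cm^{16}/d$ on all of $[0,3m]$. Both maxima are nonnegative, and their tails beyond $3m$ contribute $O(d^{-2})$. Integrating in $t$ proves the lemma. ∎

### B.2 Location of the maximizer

**Proposition B.3.** *Let $u$ maximize $J$, shifted so that $f=x\star u$ is largest at $0$. Then $J(u)=(1+o(1))\max(m,A)$, and:*

(a) *If $\lambda\le\log m$, then $\kappa=o(1)$.*

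(b) *If $\lambda\ge\frac15\log m$ and $A=o(m)$, then $f_0\ge(\frac78-o(1))A$ and $\kappa^2\le e^{mf_0+o(\lambda)}$.*

(c) *If $\lambda\ge19\log m$, then $f_0=(1-o(1))A$.*

*In (a) and (b), $\Psi_u(0)=m-o(1)$. Part (c) also holds if $u$ is optimal only to within $C(m/d+A/d^2)$.*

*Proof.* Write $G(v)=J(v)-\Psi_v(0)\ge0$ for the gain due to the signal.

**Step 1: The optimal value.** Fix $\eta>0$. By Lemma A.1, at most $C\eta^{-4}$ entries of $f$ exceed $\eta A$. Split the maximum into these entries and the others. Each part has variance at most one, so

$$J(u)\le\max(m+\eta A,\ f_0+C_\eta)+2.$$

On the other hand, $J(v_{\rm w})\ge M_d$ and $J(v_{\rm m})\ge A$. This gives the value of $J(u)$. It also proves (c) when $A/m$ tends to a limit in $(1,\infty]$.

**Step 2: Upper bound on the gain.** For a template $v$, put $h=x\star v$ and $g=x\star b_0$, where $b_0$ is its cell barycenter. Convexity and (A.7) give

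$$G(v)\le\langle\nu(h),h\rangle=\frac{\langle g,h\rangle}d+\langle\xi,h\rangle\le\frac{\langle g,h\rangle}d+\frac{2A}d\sum_sw(g_s). \tag{B.1}$$

If $\Psi_v(0)\ge M_d-1/m$, then $\|b_0-mv\|^2\le2m^2-2m\Psi_v(0)\le C\log m$. Lemma A.1 then gives

$$\|g-mh\|_\infty=o(\lambda),\qquad\|g\|_2^2+m^2\|h\|_2^2\le C\lambda^2(\log m+\kappa(v)). \tag{B.2}$$

This applies to $v_{\rm w}$ and, by Lemma B.2, to $v_{\rm m}$.

Suppose $A=o(m)$. By (B.1), (A.1) and Lemma A.1, $G(u)\le d^{-1+o(1)}$. Hence $\Psi_u(0)\ge M_d-d^{-1+o(1)}$, and (B.2) applies to $u$ too. We obtain

$$md\,G(u)\le C(1+\lambda)\lambda^2(\log m+\kappa)+C\lambda^5e^{\min(\lambda,\ mf_0+o(\lambda))}. \tag{B.3}$$

**Step 3: Lower bounds on the gain.** Let $\lambda\ge\frac15\log m$. Take either $v=v_{\rm w}$ with $A=o(m)$, or $v=v_{\rm m}$ with $A\le(1+o(1))m$. In the first case $h_0\ge\frac78A$, and Lemma A.1 gives $|h_s|\le A/2$ for $s\ne0$. In the second case $h_0=A$ and $h_s=o(A)$ for $s\neq0$.

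Let $t=1-1/\lambda$. Convexity gives $G(v)\ge\lambda^{-1}\langle\nu(th),h\rangle$. Let $\xi$ be as in (A.7) for the drift $th$, and put $h_*=\max_{s\ne0}h_s$. Then

$$\langle\xi,h\rangle=\sum_s\xi_s(h_s-h_*)\ge\xi_0(h_0-h_*)-\frac{2A}d\sum_{s\ne0}w(tg_s).$$

Lemma A.2 and (B.2) give $d\,\xi_0\ge e^{mh_0-A^2/2-o(\lambda)}$. By (A.1) and (B.2), the last sum is at most $e^{\lambda/2+o(\lambda)}$ in the first case and $e^{o(\lambda)}$ in the second. Also $m|\langle g,h\rangle|\le e^{o(\lambda)}$. Hence, in the respective cases,

$$md\,G(v_{\rm w})\ge e^{7\lambda/8-o(\lambda)},\qquad md\,G(v_{\rm m})\ge e^{\lambda-A^2/2-o(\lambda)}. \tag{B.4}$$

**Step 4: The case $A=o(m)$.** Optimality and Lemmas B.1 and B.2 give

$$md\,G(u)\ge cm^2\kappa^2+\max\{md\,G(v_{\rm w}),\ md\,G(v_{\rm m})-Cm^{18}\}. \tag{B.5}$$

If $\lambda\le\log m$, comparison with (B.3) gives $m^2\kappa^2\le C(\log m)^5(\kappa+m)$, which proves (a).

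If $\lambda\ge\frac15\log m$, the right side of (B.3) is at most $\frac c2m^2\kappa^2+e^{mf_0+o(\lambda)}$. The first bound in (B.4) now proves (b). The second proves (c), because $m^{18}\le e^{18\lambda/19}$ in that case.

**Step 5: The case $A/m\to\alpha\in(0,1]$.** Return to (B.1) with $v=u$, and use $\langle\xi,f\rangle\le2A\sum_s(\xi_s)_+$. Indices with $g_s\le1$ contribute at most $\|g\|_2^2/d$ to this sum. There are at most $C\lambda^4$ other indices, and each has $\xi_s\le\nu_s(f)$. Thus

$$G(u)\le m^C\big(d^{-1}+\max_s\nu_s(f)\big).$$

Suppose that $f_0\le(1-\eta)A$ for a fixed $\eta\in(0,1)$. At most $CA^4$ entries of $f$ exceed $1$, so a union bound verifies the tail hypothesis of Lemma A.3(1) for $h=f$. Therefore

$$\nu_s(f)\le d^{-100}+\mathbb P\big(X_s+f_0\ge(1-o(1))m\big),$$

and $G(u)\le d^{-(1-(1-\eta)\alpha)^2+o(1)}$. But (B.4) and (B.5) give $G(u)\ge d^{-(1-\alpha)^2-o(1)}$, a contradiction.

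Finally, the permitted slack in (c) is $o(A)$ in Step 1. It does not affect Step 2, and it is absorbed by $Cm^{18}$ in (B.5). ∎

### B.3 Proof of Theorem 3.2

Part 1 is the formula for $J(u)$. If $\mathrm{SNR}\ge50s_d$, then $\lambda\ge10\log\log d\ge19\log m$, and part 2 is Proposition B.3(c).

If $\mathrm{SNR}\le s_d/8$, then $\lambda\le\log m$. By Proposition B.3(a),

$$\sum_{k\ne0}\big(|\hat u(k)|-(d-1)^{-1/2}\big)^2\le\kappa^2=o(1).$$

Together with Theorem 3.1, this gives part 3. The proof of Theorem 3.1 below uses Proposition B.3 but not Theorem 3.2. ∎

## C Fourier phases: proofs

### C.1 Reduction to two derivative bounds

Fix $u$ and $f$ as in Proposition B.3. Write $\hat x(k)\overline{\hat u(k)}=a_k\omega_k$ with $a_k\ge0$ and $|\omega_k|=1$, taking $\omega_k=1$ if $a_k=0$. Define

$$F=\sum_ka_k\chi_k,\qquad\Delta=F_0-f_0=\sum_ka_k(1-\operatorname{Re}\omega_k),\qquad D_s=\frac{f_s-f_{-s}}2.$$

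Giving $u$ the phases of $x$ changes $f$ into $F$ and leaves $\Psi$ unchanged. Hence $\Psi(F)\le\Psi(f)$. Also $Q(F)=Q(f)$, because $Q$ is diagonal in the Fourier basis. We will show that, for large $d$ and some $\gamma>0$,

$$\Psi(F)-\Psi(f)\ge\gamma\Delta,\qquad\langle\nu(F),\operatorname{Re}\chi_k\rangle>0\quad\text{if }k\ne0,\ a_k=0. \tag{C.1}$$

This implies Theorem 3.1. The first inequality forces $\Delta=0$, so $f=F$. Suppose next that $\hat u(k)=0$ for some $k\ne0$, and let $v$ be the component of $x$ at frequencies $\pm k$. The best shift for $u$ is independent of the noise at these frequencies. Using this same shift for $u+\epsilon v$ raises the expected correlation by $\epsilon\langle\nu(F),x\star v\rangle$, which is positive by (C.1). The norm changes by $O(\epsilon^2)$, contradicting optimality. Thus $a_k>0$ and $\omega_k=1$ for all $k\ne0$.

Let $\mathcal S=\{h=y\star u:y\in\mathcal P,\ h_0\ge f_0\}$. The functions $\Psi$ and $Q$ are invariant under the reflection $(h_s)\mapsto(h_{-s})$, because $r$ is even.

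**Lemma C.1.** *We have $D_0=0$, $D\in V$ and $\|D\|_4^2\le2\|F\|_2\Delta$. Every reflection-invariant $C^2$ function $\mathcal N$ satisfies*

$$\mathcal N(F)-\mathcal N(f)\ge\Delta\inf_{h\in\mathcal S,\,k\ne0}\langle\nabla\mathcal N(h),\operatorname{Re}\chi_k\rangle-\frac12\sup_{h\in\mathcal S}\nabla^2\mathcal N(h)[D,D].$$

*Proof.* We have $D=\sum_k\mathrm i\,a_k(\operatorname{Im}\omega_k)\chi_k$ and $\sum_ka_k(\operatorname{Im}\omega_k)^2\le2\Delta$. Cauchy–Schwarz and Young's inequality give

$$\langle D,p\rangle^2\le2\Delta\sum_{i,j}p_ip_jF_{i-j}\le2\Delta\|F\|_2\|p\|_{4/3}^2,$$

which proves the norm bound.

Let $f^{\rm ev}=f-D$. The segment joining $f^{\rm ev}\pm D$ lies in $\mathcal S$, and so does the segment from $f^{\rm ev}$ to $F$. On the first, $t\mapsto\mathcal N(f^{\rm ev}+tD)$ is even, so Taylor's formula bounds $\mathcal N(f)-\mathcal N(f^{\rm ev})$ by half the supremum. On the second, integrate the gradient against $F-f^{\rm ev}=\sum_ka_k(1-\operatorname{Re}\omega_k)\operatorname{Re}\chi_k$. ∎

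### C.2 The exponential approximation

Let $W(z)=e^z-1-z-z^2/2$.

**Lemma C.2.** *Suppose $\lambda\le m^{1/100}$. There are numbers $\ell,\mu=(1+o(1))m$ such that*

$$\mathcal E(h)=\Psi(h)-Q(h)-\frac\mu{d\ell^2}\sum_sW(\ell h_s)$$

*satisfies, for all $h=y\star u$ with $y\in\mathcal P$ and all $k\ne0$,*

$$|\langle\nabla\mathcal E(h),\operatorname{Re}\chi_k\rangle|\le\frac{m^{-2/5}\lambda^2}d\big(\kappa+e^{\ell\max h}\big),\qquad\nabla^2\mathcal E(h)[D,D]\le d^{-1-c}A^2\Delta.$$

*Proof.* Here $A\le1$ and $e^{C\lambda}=d^{o(1)}$. Proposition B.3 gives $\|r\|_2=d^{o(1)}$ and $\Psi(0)=m-o(1)$.

The template is separated. This is clear if $\kappa=o(1)$. Otherwise, the angle between $u$ and $x$ is at most $\arccos\frac78+o(1)$, which is below $29^\circ$. The angles between $x$ and $\pm T_sx$ tend to $90^\circ$. Hence $|r_s|\le\cos31^\circ<0.9$ for $s\neq0$.

**Step 1: Almost all facets are alike.** Call $s\ne0$ *good* if $s\notin\mathcal K+\mathcal K$ and $|r_s|\le d^{-1/100}$. Since $|\mathcal K|=d^{o(1)}$, there are at most $d^{1/50+o(1)}$ bad values of $s$.

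Let $t_0$ be as in Lemma A.3(2) for the zero drift. Since $\varphi_s(t,t)\le Ce^{-t^2/1.9}$, every $s$ has $\Lambda^0_{0s}\le d^{-20/19+o(1)}$. With Lemma A.2, this gives

$$\sum_{s\text{ bad}}\Lambda^0_{0s}(1+\|b_{0s}\|)^2e^{\|b_{0s}\|}\le d^{-1-c}. \tag{C.2}$$

Define $\mu$ and $\ell$ by

$$\frac\mu{d^2}=\int_{t_0}^{3m}\varphi(t)^2\,\mathbb P(M(0)\le t)\,dt,\qquad\frac{\ell\mu}{d^2}=\int_{t_0}^{3m}t\,\varphi(t)^2\,\mathbb P(M(0)\le t)\,dt.$$

The interval $[m,m+1]$ shows that $\mu\ge d^{-o(1)}$, while $\int_{t_0}^\infty\varphi^2\le d^{-2+o(1)}$.

For good $s$ and $t\in[t_0,3m]$, we have $\varphi_s(t,t)=\varphi(t)^2(1+O(d^{-c}))$, and the error in Lemma A.4 is $O(d^{-c})$. Moreover, $\mathbb E[Z;M(0)\le t]=0$, since it is a shift-invariant vector in $V$. Cauchy–Schwarz in each direction therefore gives

$$\big\|\mathbb E[Z^\perp;\ \max_j\langle Z',u_j\rangle\le t]\big\|\le d^{-c}.$$

Levels outside $[t_0,3m]$ carry mass $O(d^{-9})$. By Cauchy–Schwarz again, they contribute $O(d^{-4})$ to the first moment of the facet. Integrating over levels, we obtain for good $s$

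$$\Lambda^0_{0s}=\frac\mu{d^2}(1+O(d^{-c})),\qquad\|b_{0s}-\ell(u_0+u_s)\|\le d^{-c}. \tag{C.3}$$

Now (A.5) gives $\mu=(1+o(1))m$. We have $\ell\ge t_0$, and the barycenter bound in Lemma A.2 gives $\ell\le(1+o(1))m$.

**Step 2: The Hessian.** Put $g_{ij}=\langle y,b_{ij}\rangle$ and $\alpha_i=e^{\ell h_i}-1$. Lemma A.2 allows us to write

$$\Lambda_{ij}(h)=\Lambda^0_{ij}e^{g_{ij}}-\epsilon_{ij},\qquad0\le\epsilon_{ij}\le\tfrac12A^2\Lambda^0_{ij}e^{g_{ij}}. \tag{C.4}$$

The vector $(g_{i,i+s})_i$ equals $y\star b_{0s}$, so Lemma A.1 applies to it. That lemma also gives $\|h\|_2+\|\alpha\|_2\le d^{o(1)}A$.

For good $s$, (C.3) shows that $g_{i,i+s}=\ell(h_i+h_{i+s})$ up to a vector of norm $d^{-c}A$. Up to an error of the same kind,

$$e^{g_{i,i+s}}-1=\alpha_i+\alpha_{i+s}+\alpha_i\alpha_{i+s}.$$

The product terms satisfy $\sum_s(\sum_i\alpha_i^2\alpha_{i+s}^2)^{1/2}\le\sqrt d\,\|\alpha\|_2^2$. For bad $s$, the vector $(e^{g_{i,i+s}}-1)_i$ has norm at most $C\lambda\|b_{0s}\|e^{\|b_{0s}\|}$. Using (C.2) and (C.3), we conclude that

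$$\Lambda^0_{ij}(e^{g_{ij}}-1)=\frac\mu{d^2}(\alpha_i+\alpha_j)+R_{ij},\qquad\sum_{s\ne0}\Big(\sum_iR_{i,i+s}^2\Big)^{1/2}\le d^{-1-c}A. \tag{C.5}$$

For $p,q\in V$, substitution into (A.2) gives

$$\nabla^2\mathcal E(h)[p,q]=\frac\mu{d^2}\Big(\sum_i\alpha_i\Big)\langle p,q\rangle+\sum_{i<j}(R_{ij}-\epsilon_{ij})(p_i-p_j)(q_i-q_j). \tag{C.6}$$

Here $0\le\sum_i\alpha_i=\sum_iw(\ell h_i)\le d^{o(1)}A^2$.

Take $p=q=D$. The terms containing $\epsilon_{ij}$ are nonpositive. By $\|D\|_2^2\le\sqrt d\|D\|_4^2$ and Cauchy–Schwarz, the other terms are at most $d^{-1-c}A\|D\|_4^2$. Lemma C.1 and $\|F\|_2\le CmA$ give the second assertion.

**Step 3: The total deficit.** Put $\epsilon_i=\sum_j\epsilon_{ij}$ and

$$S=\lambda^2(1+\lambda)^2(\kappa+e^{\ell\max h}).$$

By Lemma A.1 and (A.1), $m^2\|h\|_2^2+\sum_iw(\ell h_i)\le CS$. By (A.6) and (C.5),

$$\sum_j\Lambda^0_{ij}e^{g_{ij}}\le\frac{Cm}d(1+e^{\ell h_i}). \tag{C.7}$$

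Thus (C.4) gives $\max_i\epsilon_i\le CS/(md)$.

To bound $\sum_i\epsilon_i$, subtract the identities (A.5) at $h$ and at $0$. Since $\Psi(h)\ge\Psi(0)$ and $\sum_ig_{i,i+s}=0$, this yields

$$\frac1{10}\sum_i\epsilon_i\le2\sum_{i\ne j}\Lambda^0_{ij}w(g_{ij})+\langle\nu(h),h\rangle.$$

The last term equals $\int_0^1\nabla^2\Psi(th)[h,h]\,dt$. By (C.7) applied to $th$, it is at most $\frac{Cm}d\sum_ih_i^2(1+e^{\ell h_i})\le CmS/d$.

In the first term, bad lags contribute at most $d^{-1-c}A^2$, by (C.2). For good lags, the identity $w(a+b)=w(a)+w(b)+(e^a-1)(e^b-1)$ gives

$$\sum_iw(g_{i,i+s})\le2\sum_iw(\ell h_i)+\sum_i|\alpha_i\alpha_{i+s}|+d^{-c}A^2.$$

The middle terms sum over $s$ to at most $\|\alpha\|_1^2$. This is at most $CdS$, since $\|\alpha\|_1\le\sqrt d\,\ell\|h\|_2+\sum_iw(\ell h_i)$ and $S\le d^{o(1)}$. Therefore $\sum_i\epsilon_i\le CmS/d$.

Hölder's inequality now gives

$$\sum_i\epsilon_i|h_i|\le\|h\|_4\Big(\sum_i\epsilon_i\Big)^{3/4}\big(\max_i\epsilon_i\big)^{1/4}\le\frac{C\lambda S}{d\sqrt m}. \tag{C.8}$$

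**Step 4: The gradient.** Let $q=\operatorname{Re}\chi_k$. Since $\nabla\mathcal E(0)$ is constant,

$$\langle\nabla\mathcal E(h),q\rangle=\int_0^1\nabla^2\mathcal E(th)[h,q]\,dt.$$

Apply (C.6) at $th$. The terms without $\epsilon_{ij}$ are $O(d^{-1-c}A^2)$. The deficits at $th$ obey the bounds of Step 3 with the same $S$, so (C.8) controls the remaining terms. Since $\lambda(1+\lambda)^2\le4m^{3/100}$, the first assertion follows. ∎

### C.3 A cubic majorant inequality

Expanding in characters gives the Hardy–Littlewood inequalities $\sum_sf_s^n\le\sum_sF_s^n$ for all positive integers $n$. We need a quantitative version for $n=3$.

**Lemma C.3.** *If $\kappa=o(1)$, then*

$$\sum_s(F_s^3-f_s^3)\ge cA^2\Delta,\qquad\sum_sF_s^2\operatorname{Re}\chi_k(s)\ge cA^2\quad\text{for all }k.$$

*Proof.* We have $\sum_ka_k\ge(\frac78-o(1))A$ and $d\sum_ka_k^2\le(1+o(1))A^2$. By Cauchy–Schwarz, the set $\Omega=\{k:a_k\ge A/(1000d)\}$ has at least $0.76d$ elements. Hence $\Omega_k=\{l:l,l+k\in\Omega\}$ has at least $d/2$ elements. The second claim follows, since its left side equals $d\sum_la_la_{l+k}$.

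Put $e(k,l)=|\omega_k\omega_l-\omega_{k+l}|$ and

$$\mathcal T=\sum_s(F_s^3-f_s^3)=\frac d2\sum_{k,l}a_ka_la_{k+l}e(k,l)^2,\qquad\varepsilon=d^{-2}\sum_{k,l,k+l\in\Omega}e(k,l)^2\le\frac{C\mathcal T}{A^3}.$$

For $l\in\Omega_k$, let $\beta_k(l)=\omega_{l+k}\bar\omega_l$. If $l,j\in\Omega_k$ and $l-j\in\Omega$, then

$$|\beta_k(l)-\beta_k(j)|\le e(l-j,j)+e(l-j,j+k).$$

Given $l,l'\in\Omega_k$, at least $0.04d$ indices $j\in\Omega_k$ satisfy $l-j,l'-j\in\Omega$. Compare $\beta_k(l)$ and $\beta_k(l')$ through $\beta_k(j)$, square, and average over all indices. Choosing the best $l'$ for each $k$ gives unimodular numbers $\beta_k$ with

$$d^{-2}\sum_k\sum_{l\in\Omega_k}|\beta_k(l)-\beta_k|^2\le C\varepsilon.$$

For any $k,k'$, at least $0.28d$ indices $l$ satisfy $l,l+k,l+k+k'\in\Omega$. For these, $\beta_{k+k'}(l)=\beta_k(l)\beta_{k'}(l+k)$. Averaging again gives

$$d^{-2}\sum_{k,k'}|\beta_k\beta_{k'}-\beta_{k+k'}|^2\le C\varepsilon.$$

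Expand $\beta=\sum_\psi c_\psi\psi$ in characters of the dual group. Then $\sum|c_\psi|^2=1$ and $\sum|c_\psi|^2\operatorname{Re}c_\psi\ge1-C\varepsilon$. Some character $\psi$ therefore has $d^{-1}\sum_k|\beta_k-\psi(k)|^2\le C\varepsilon$. Since $|\omega_k-\beta_k(l)|=e(k,l)$, also

$$d^{-1}\sum_{k\in\Omega}|\omega_k-\psi(k)|^2\le C\varepsilon.$$

For arbitrary $k$ and $l\in\Omega_k$,

$$|\omega_k-\psi(k)|\le e(k,l)+|\omega_l-\psi(l)|+|\omega_{k+l}-\psi(k+l)|.$$

Square, average over $l$, multiply by $a_k$, and sum over $k$. Since $\sum_ka_k\le A$, the result is $\sum_ka_k|\omega_k-\psi(k)|^2\le C\mathcal T/A^2$. Finally, $\psi(k)=\overline{\chi_k(s)}$ for some $s$, so the left side is $2(F_0-f_s)\ge2\Delta$. ∎

### C.4 Proof of Theorem 3.1

We verify (C.1) in four ranges that together cover all $A>0$. For its second part, note that $\langle\nabla Q(F),\operatorname{Re}\chi_k\rangle=0$ when $a_k=0$.

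**Range 1: $\lambda\le\frac15\log m$.** Here $\kappa=o(1)$ and $e^{\ell A}\le m^{1/4}$. Lemmas C.1 and C.2 give $\mathcal E(F)-\mathcal E(f)\ge-o(\lambda^2/d)\Delta$. The Taylor coefficients of $W$ are nonnegative. The Hardy–Littlewood inequalities and Lemma C.3 therefore give

$$\frac\mu{d\ell^2}\sum_s\big(W(\ell F_s)-W(\ell f_s)\big)\ge\frac{\mu\ell}{6d}\sum_s(F_s^3-f_s^3)\ge\frac{c\lambda^2}d\Delta.$$

This proves the first part of (C.1). All powers of $F$ have nonnegative Fourier coefficients, so

$$\langle\nabla(\Psi-Q)(F),\operatorname{Re}\chi_k\rangle\ge\frac{\mu\ell}{2d}\sum_sF_s^2\operatorname{Re}\chi_k(s)-o(\lambda^2/d)>0.$$

This proves the second part.

**Range 2: $\frac15\log m\le\lambda\le m^{1/100}$.** By Proposition B.3(b) and Lemma A.1, we have $\kappa\le e^{\lambda/2+o(\lambda)}$, and every $h\in\mathcal S$ satisfies

$$h_0\ge(\tfrac78-o(1))A,\qquad\max_{s\ne0}|h_s|\le A/2,\qquad m\|h\|_2\le e^{\lambda/4+o(\lambda)}.$$

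By (A.1), $\sum_{s\ne0}w(\ell h_s)\le e^{\lambda/2+o(\lambda)}$. Since $m^{-2/5}\lambda^2=o(1)$, Lemma C.2 gives

$$\langle\nabla(\Psi-Q)(h),\operatorname{Re}\chi_k\rangle\ge\frac{e^{\ell h_0}}{2d}\ge\frac{e^{7\lambda/8-o(\lambda)}}d.$$

Similarly, $\sum_{s\ne0}(e^{\ell h_s}-1)^2\le e^{\lambda+o(\lambda)}$. Using $D_0=0$ and $m\|D\|_4^2\le e^{\lambda/4+o(\lambda)}\Delta$, we get

$$\nabla^2(\Psi-Q)(h)[D,D]\le\frac\mu d\sum_{s\ne0}(e^{\ell h_s}-1)D_s^2+\frac\Delta d\le\frac{e^{3\lambda/4+o(\lambda)}}d\Delta.$$

Since $\frac34<\frac78$, Lemma C.1 with $\mathcal N=\Psi-Q$ proves (C.1).

**Preparation for Ranges 3 and 4.** If $\lambda\ge m^{1/100}$, Proposition B.3(c) gives $\|u-v_{\rm m}\|=o(1)$. Hence $\max_{s\ne0}|r_s|=o(1)$, and

$$\Psi(0)\ge\Psi_{v_{\rm m}}(0)-m\|u-v_{\rm m}\|=(1-o(1))m.$$

Write $h\in\mathcal S$ as $h=h_0\mathbf e+h'$, where $\mathbf e$ is the indicator of $0$. Lemma A.1 gives, uniformly on $\mathcal S$,

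$$h_0=(1-o(1))A,\qquad\|h'\|_\infty=o(A),\qquad\|h'\|_2\le C\lambda.$$

Also $\|D\|_4^2\le C\lambda\Delta$. Fixed powers of $m$ and $\lambda$ are now $e^{o(\lambda)}$.

**Range 3: $\lambda\ge m^{1/100}$ and $A\le10m$.** Put $N=\exp(-\frac12(m-A)_+^2)$. Then $dN\ge e^{\lambda/20}$ and $e^{o(\lambda)}=d^{o(1)}$. By Lemma C.1, it suffices to prove, for $h\in\mathcal S$ and $k\neq0$,

$$\langle\nabla(\Psi-Q)(h),\operatorname{Re}\chi_k\rangle\ge Ne^{-o(\lambda)}, \tag{C.9}$$

$$\nabla^2(\Psi-Q)(h)[D,D]\le\big(d^{-1}e^{o(\lambda)}+d^{-1/2+o(1)}N\big)\Delta. \tag{C.10}$$

*Facet estimates.* At levels $t\in[2m,2m+1]$, a union bound shows that the conditional probability in (A.3) at zero drift is at least $1/2$. Thus $\Lambda^0_{0s}\ge d^{-9}$ for all $s\ne0$. Levels at zero drift are nonnegative, so Lemmas A.2 and A.3 give

$$\|b_{0s}\|\le3m,\qquad\langle b_{0s},u\rangle\ge(1-o(1))m. \tag{C.11}$$

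Let $p$ be any drift, let $y\in V$, and put $\eta=\|p-y\star u\|_\infty$. Choose $y'\in y+\operatorname{span}(u_i,u_j)$ so that $p-y'\star u$ equals $2\eta$ at $i$ and $j$. Then $\|y'-y\|\le C\eta$. Since the correlations are $o(1)$, all other entries of $p-y'\star u$ are at most $2\eta$. Monotonicity gives $\Lambda_{ij}(p)\ge\Lambda_{ij}(y'\star u)$. By Lemma A.2,

$$\log\frac{\Lambda_{ij}(p)}{\Lambda^0_{ij}}\ge\langle b_{ij},y\rangle-\frac{\|y\|^2}2-C\eta(m+\|y\|+\eta). \tag{C.12}$$

Finally, consider the function equal to $\chi_k(i)$ on cell $i$ at zero drift. It has mean zero and modulus one. The Gaussian $L^1$ Poincaré inequality, applied to its real and imaginary parts, gives $1\le Cd\sum_s\Lambda^0_{0s}|1-\chi_k(s)|$. By Cauchy–Schwarz and (A.6),

$$\sum_{s\ne0}\Lambda^0_{0s}(1-\operatorname{Re}\chi_k(s))\ge\frac c{md}. \tag{C.13}$$

*Proof of (C.9).* For $0\le z\le h_0$, apply (C.12) with $p=z\mathbf e+h'$ and $y=zu$. Here $\eta=o(A)$, so (C.11) gives

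$$\Lambda_{0s}(z\mathbf e+h')\ge\Lambda^0_{0s}e^{mz-z^2/2-o(\lambda)}.$$

By (A.2) and (C.13),

$$\langle\nu(h)-\nu(h'),\operatorname{Re}\chi_k\rangle=\int_0^{h_0}\sum_{s\ne0}\Lambda_{0s}(z\mathbf e+h')(1-\operatorname{Re}\chi_k(s))\,dz\ge Ne^{-o(\lambda)}.$$

For the last step, integrate over an interval of length $1/m$ ending at $\min(h_0,m)$.

By (A.6), the map $d\,\nabla Q$ is convolution with a kernel of $\ell_1$ norm at most $20m$. Thus (A.7) gives

$$\|\nu(h')-d^{-1}\mathbf 1-\nabla Q(h')\|_1+\|\nabla Q(h_0\mathbf e)\|_1\le d^{-1}e^{o(\lambda)}.$$

This is negligible because $dN\ge e^{\lambda/20}$, and (C.9) follows.

*Proof of (C.10).* By (C.12), the concave function $\log\Lambda_{0s}$ is finite everywhere. Let $L_s$ be a supergradient at $0$. Taking $y=0$ and $p\to0$ in (C.12) shows that $\|L_s\|_1\le Cm$.

If $i$ and $i+s$ are both nonzero, monotonicity and concavity give

$$\Lambda_{i,i+s}(h)\le\Lambda_{i,i+s}(h')\le\Lambda^0_{0s}e^{\langle T_iL_s,h'\rangle}.$$

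As a vector indexed by $i$, the exponent has supremum norm $o(\lambda)$ and Euclidean norm at most $Cm\lambda$. By Cauchy–Schwarz and (A.6), these pairs contribute at most $d^{-1}e^{o(\lambda)}\Delta$ to (C.10).

The pairs containing $0$ contribute at most

$$\sum_{s\neq0}\Lambda_{0s}(h)D_s^2\le\sqrt d\,\|D\|_4^2\max_{s\neq0}\Lambda_{0s}(h).$$

Lemma A.3(2) and (A.3) give

$$\Lambda_{0s}(h)\le d^{-49}+C\int_{t_0}^\infty\exp\Big(-\frac{(t-h_0)^2+(t-h_s)^2}{2(1+|r_s|)}\Big)dt\le d^{-1+o(1)}N.$$

This proves (C.10).

**Range 4: $A\ge10m$.** For $h\in\mathcal S$ and $j\ne0$,

$$\nu_j(h)\le\mathbb P(X_j-X_0\ge h_0-h_j)\le e^{-A^2/5}.$$

Since $d\le e^{A^2/200}$, this gives $\langle\nu(h),\operatorname{Re}\chi_k\rangle\ge\frac12$.

Every pair contains an index $j\ne0$. By (A.4) with $\psi=1$ and Cauchy–Schwarz, $\Lambda_{ij}(h)\le2\nu_j(h)^{1/2}$. Hence$$\nabla^2\Psi(h)[D,D]\le Cd^2e^{-A^2/10}\lambda\Delta=o(1)\Delta.$$

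Lemma C.1 with $\mathcal N=\Psi$ proves (C.1). This completes the proof of Theorem 3.1. ∎

## D Random signals and finite samples: proofs

### D.1 Proof of Proposition 2.3

Apart from at most three real coefficients, the numbers $|\hat x(k)|^2$ are independent standard exponentials, one for each pair $\{k,-k\}$. The law of large numbers gives, in probability,

$$\|x\|^2/d\to1,\qquad\|\hat x\|_1/d\to\sqrt\pi/2>7/8,\qquad\|\varrho\|_2^2\to2.$$

A union bound gives $\|\hat x\|_\infty^2\le2\log d$ with probability tending to one. Bernstein's inequality, applied to $\sum_k|\hat x(k)|^2\chi_k(s)$, similarly gives $\max_{s\ne0}|\varrho_s|=O(\sqrt{(\log d)/d})$. ∎

### D.2 Proof of Corollary 3.3

Let $J_n(u)=n^{-1}\sum_i\max_s\langle y_i,T_su\rangle$. The direction of $\theta_n$ maximizes $J_n$ on the unit sphere.

For fixed $d$, almost surely $J_n\to J$ uniformly on the sphere. Every limit point of $\theta_n$ is therefore a population minimizer. By Theorem 3.1, it has nonzero Fourier coefficients with the phases of a shift of $x$. The estimated magnitudes converge to $|\hat x(k)|$, which proves part 1.

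Each summand of $J_n(u)$ is distributed as a $1$-Lipschitz function of a standard Gaussian vector. Apply Gaussian concentration on a $d^{-2}$-net of the sphere, of size at most $(3d^2)^d$. With probability tending to one,

$$\sup_u|J_n(u)-J(u)|\le C\sqrt{(d\log d)/n}+Cd^{-2}(A+\sqrt d).$$

For $n\ge d^3$, this is at most $C(m/d+A/d^2)$. Part 2 follows from the last assertion of Proposition B.3, after an arbitrarily small perturbation that makes the shifts distinct. ∎
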